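# Exact limits of inner-product reputation models in rating systems

Claude

*Autonomous unpublished manuscript*

**Abstract** In the topic-biased model of Li, Li, King, Lyu and Yu, the weight of a rating is the inner product of the user's $K$ topic reputations with the item's topic distribution. We determine how accurate item scores can be when weights are inner products of arbitrary $N$-dimensional user and item profiles. We assume independent, unbiased ratings whose variance is a fixed continuous function of the user's topic-averaged inexperience. Accuracy is the worst-case ratio of the mean square error to that of inverse-variance weighting. For fixed $D$ and $K\to\infty$, the best ratio has one limit throughout the range $\binom{K+D-1}{D}\le N=o(K^{D+1})$, and we identify it for both signed and nonnegative profiles. When variances mix linearly and lie in $[1,\kappa]$, the signed limit is $\coth^2\big((D+1)\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\big)$. In that case, $o(K^2)$ reputations per user improve the worst-case ratio of plain averaging by a factor of less than four, even if everyone rates everything and each item has two topics. The upper bounds assume that expertise is known. The lower bounds that match them also cover reputations computed from the ratings.

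**Keywords** User reputation · Topic-biased model · Item scores · Kantorovich inequality · Rank lower bounds

## 1 Introduction

A rating system combines ratings of unequal quality into item scores, and a reputation model decides how much each rating counts. Li et al. [1] observed that a user's reliability varies with the topic. Their topic-biased model (TBM) gives user $i$ a reputation $c_{ik}$ on each of $K$ topics. An item $j$ with topic distribution $b_j$ and rater set $M_j$ receives the score

$$r_j=\frac1{|M_j|}\sum_{i\in M_j}\langle c_i,b_j\rangle R_{ij}.\tag{1}$$

Their six algorithms differ only in how $c_i$ is computed. One could try to improve them with a better divergence, another damping factor, normalized weights, or a larger topic model. All of these changes stay inside the following class.

**Definition 1.1** (*$N$-weighting*) An $N$-weighting assigns a profile $c_i\in\mathbb R^N$ to each user and a profile $a_j\in\mathbb R^N$ to each item. Its scores are $r_j=\sum_{i\in M_j}w_{ij}R_{ij}$, where $w_{ij}=\langle c_i,a_j\rangle$. It is *nonnegative* if all profiles are, and *normalized* if $\sum_{i\in M_j}w_{ij}=1$ for every $j$.

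Table 1 shows the difficulty that this class faces. An item belongs equally to two topics, and the variance of a rating is the mean of the rater's two topic variances.

**Table 1** Four raters of a two-topic item

| | $u_1$ | $u_2$ | $u_3$ | $u_4$ |
|---|---|---|---|---|
| Variance on topic 1 | 1 | 1 | 100 | 100 |
| Variance on topic 2 | 1 | 100 | 1 | 100 |
| Variance of the rating | 1 | 50.5 | 50.5 | 100 |

Inverse-variance weighting relies almost entirely on $u_1$ and has variance $0.95$. If each topic reputation is determined by the variance on that topic, Eq. 1 forces $w_1+w_4=w_2+w_3$. After normalization, half of the weight goes to $u_2$ and $u_3$, and the variance is at least $6.56$.

For one item, other profiles would remove this loss. We ask how long the profiles must be to remove it for all items at once. The answer has three parts, in which the noise law and $D$ are fixed and $K\to\infty$.

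- First, we find the exact worst-case error ratio of $N$-weightings for $\binom{K+D-1}{D}\le N=o(K^{D+1})$ (Theorems 1 and 3). The lower bound also holds for profiles computed from the ratings, if items with the same topics and raters share a profile (Theorem 4). This includes every algorithm of the form (1).
- Second, we evaluate the ratio when variances mix linearly within $[1,\kappa]$ (Theorem 2). For large $\kappa$, it is smaller than the ratio of plain averaging by a factor tending to $(D+1)^2$ for signed profiles, and to $(D+1)^{D+1}/D^D$ for nonnegative ones. TBM has $D=1$, where both factors are four.
- Third, we treat complete rating matrices (Theorems 5 and 6). The steps $D=0,1$ remain exact, and the nonnegative bounds remain tight up to an absolute constant. We also find how much weight nonnegative, well-spread weightings must leave on the biased users simulated in [1], once items have several topics.

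Section 2 reviews earlier work. Section 3 gives the model and the optimal weightings. Sections 4 and 5 prove the lower bounds, and Sect. 6 concludes.

## 2 Related work

### 2.1 Reputation-based algorithms

Iterative methods with one reputation per user include those of Laureti et al. [2], de Kerchove and Van Dooren [3], and Li et al. [4]. Saúde et al. [5] discuss normalizing the weights of [4]. These methods produce $1$-weightings, whereas TBM produces a $K$-weighting. Domain vectors for workers and tasks are also used in crowdsourcing [6]. We know of no earlier bound on the error of all $N$-weightings as a function of $N$.

### 2.2 Efficiency of inexact weights

If variances lie in $[1,\kappa]$, the Kantorovich inequality says that plain averaging loses a factor of at most $(\kappa+1)^2/(4\kappa)$; see Tukey [7] and Bloomfield and Watson [8]. Goyal et al. [9] recently quantified the cost of equal weights in a model of Community Notes. The Kantorovich constant is our step $D=0$.

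Our signed upper bound uses the Chebyshev polynomials familiar from polynomial preconditioning [10]. The main work here is to show that weightings of comparable dimension, polynomial or not, do no better.

### 2.3 Rank and polynomial degree

Our hard instances are based on Sherstov's pattern matrices [11], and Lemma 1 is a form of his spectral estimate. Nonnegative rank has been related to sums of nonnegative functions of few variables by Lee et al. [12], Göös et al. [13] and Kothari et al. [14]. Lemma 2 uses the decomposition idea of [13, 14]. We prove it in full because we need the exact exponent without logarithmic loss.

Weights on unrated pairs are unconstrained in our problem and may be huge. We control them with a reweighting lemma of Cohen et al. [15]. Staircases indexed by polynomial degree also occur for random feature models on the sphere [16].

## 3 Model

This section defines the error ratio and constructs the weightings (Sect. 3.1), returns to the example (Sect. 3.2), and evaluates the ratio for linear variances (Sect. 3.3).

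### 3.1 Noise model and weightings

Fix $\kappa>1$ and a continuous *noise law* $v:[0,1]\to[1,\kappa]$. An instance has finitely many users and items. User $i$ has an inexperience vector $x_i\in[0,1]^K$. Item $j$ has a topic distribution $b_j$, a true score $q_j$ and a nonempty rater set $M_j$. The ratings are

$$R_{ij}=q_j+\xi_{ij},$$

where the $\xi_{ij}$ are independent, with mean zero and variance $v_{ij}=v(\langle x_i,b_j\rangle)$. The unit of variance is immaterial. The *linear law* $v(y)=1+(\kappa-1)y$ arises when a rater judges the item through one topic drawn from $b_j$, and has variance $1+(\kappa-1)x_{ik}$ on topic $k$.

Among normalized weights, inverse-variance weights are optimal and have variance $V_j=(\sum_{i\in M_j}1/v_{ij})^{-1}$. The *inflation* of a normalized weighting is its relative mean square error,

$$\frac{\sum_j\sum_{i\in M_j}w_{ij}^2v_{ij}}{\sum_jV_j}.$$

Let $\rho(K,N)$ be the supremum over instances of the infimum of the inflation over normalized $N$-weightings. Define $\rho^+(K,N)$ in the same way with nonnegative weightings. Thus profiles may be chosen with full knowledge of the instance.

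For any weighting, the *efficiency* on item $j$ is

$$\eta_j=V_j\frac{(\sum_iw_{ij})^2}{\sum_iw_{ij}^2v_{ij}}
=V_j\max_{\alpha}\sum_i\big(2\alpha w_{ij}-\alpha^2w_{ij}^2v_{ij}\big)
=1-V_j\min_\alpha\sum_i\frac{(1-\alpha w_{ij}v_{ij})^2}{v_{ij}}.\tag{2}$$

The sums run over $M_j$, and $\eta_j=0$ if all these weights vanish. For nonnegative weights the optimal $\alpha$ can be taken nonnegative. A normalized weighting has variance $V_j/\eta_j$ on item $j$.

Every polynomial of degree at most $D$ has a unique expansion

$$f(y)=\sum_{h=0}^D\beta_h\,y^h(1-y)^{D-h}.$$

Let $\varepsilon_D$ be the minimum of $\max_{y\in[0,1]}|1-v(y)f(y)|$ over these polynomials. Let $\varepsilon_D^+$ be the minimum over those with all $\beta_h\ge0$. Both are less than $1$, as $f=1/\kappa$ shows. Put

$$\rho_D=\frac1{1-\varepsilon_D^2},\qquad \rho_D^+=\frac1{1-(\varepsilon_D^+)^2}.$$

**Theorem 1** *If $N\ge\binom{K+D-1}{D}$, then $\rho(K,N)\le\rho_D$ and $\rho^+(K,N)\le\rho_D^+$.*

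*Proof* Take an optimal $f$, which is positive on $[0,1]$ because its error is less than $1$. Set

$$w_{ij}=f(\langle x_i,b_j\rangle)=\sum_h\beta_h\langle x_i,b_j\rangle^h\langle\mathbf 1-x_i,b_j\rangle^{D-h}.$$

This is a homogeneous polynomial of degree $D$ in $b_j$. Let $a_j$ list the $\binom{K+D-1}{D}$ monomials, and let $c_i$ list their coefficients. Both are nonnegative when all $\beta_h\ge0$.

Taking $\alpha=1$ in Eq. 2 gives $\eta_j\ge1-\varepsilon_D^2$, or $\eta_j\ge1-(\varepsilon_D^+)^2$ in the nonnegative case. Dividing $a_j$ by $\sum_{i\in M_j}w_{ij}$ normalizes the weighting without changing $\eta_j$. □

### 3.2 A toy example

Under the linear law, the optimal polynomial for $D=1$ is proportional to $\kappa+1-v(y)$, as shown below. In Table 1 it gives the weights $(100,\,50.5,\,50.5,\,1)/202$, and hence the variance $6.56$.

Table 2 lists the first guarantees for $\kappa=100$ and twenty topics, the number used in [1]. The guarantees hold for every $K$, but we prove their optimality only as $K\to\infty$.

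**Table 2** Guaranteed inflation for $\kappa=100$

| $D$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| Profile length for $K=20$ | 1 | 20 | 210 | 1540 |
| $\rho_D$ | 25.50 | 6.89 | 3.45 | 2.26 |

### 3.3 Values under the linear law

**Theorem 2** *Let $v$ be the linear law, and let $\gamma_D=(D+1)^{D+1}/D^D$, with $\gamma_0=1$. Then*

$$\rho_D=\coth^2\Big((D+1)\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big),\qquad
\frac{\kappa}{4\gamma_D}\le\rho_D^+\le\frac54+\frac{\kappa}{4(D+1)}.$$

*The first two steps are*

$$\rho_0^+=\rho_0=\frac{(\kappa+1)^2}{4\kappa},\qquad \rho_1^+=\rho_1=\frac{(\rho_0+1)^2}{4\rho_0}>\frac{\rho_0}4.$$

*For fixed $D$ and $\kappa\to\infty$, we have $\rho_0/\rho_D\to(D+1)^2$ and $\rho_0/\rho_D^+\to\gamma_D$.*

*Proof* As a function of $v$, the expression $1-vf$ ranges over all polynomials of degree at most $D+1$ that equal $1$ at $0$. By Chebyshev's classical theorem, their least maximum modulus on $[1,\kappa]$ is $1/T_{D+1}(\frac{\kappa+1}{\kappa-1})$. The formula for $\rho_D$, and its limit, follow from

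$$T_{D+1}(\cosh u)=\cosh((D+1)u),\qquad \frac{\kappa+1}{\kappa-1}=\cosh\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.$$

Let $R$ be the least value of $\max(vf)/\min(vf)$ over positive $f$ with all $\beta_h\ge0$. Optimizing the scale of $f$ gives $\varepsilon_D^+=(R-1)/(R+1)$. Therefore

$$\rho_D^+=\frac{(R+1)^2}{4R}\in\Big[\frac R4,\frac{R+3}4\Big].$$

For $D=0$ we have $R=\kappa$, which proves all claims in that case. For $D=1$, the polynomial $f=\kappa(1-y)+y=\kappa+1-v$ has ratio $\rho_0$. The resulting value $(\rho_0+1)^2/(4\rho_0)$ equals $\rho_1$ by the duplication formula for $\coth$, so it is optimal.

Now let $D\ge1$. Nonnegative coefficients imply $f(y)\ge f(0)(1-y)^D$, and $v(y)\ge\kappa y$. Comparing $y=1/(D+1)$ with $y=0$ gives $R\ge\kappa/\gamma_D$.

For the upper bound, let $B_{D,h}(y)=\binom Dh y^h(1-y)^{D-h}$ and $f=\sum_hB_{D,h}/v(h/D)$. Jensen's inequality gives $vf\ge1$. Since $yB_{D,h}=\frac{h+1}{D+1}B_{D+1,h+1}$,

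$$vf=f+\sum_hB_{D+1,h+1}\frac{(\kappa-1)(h+1)}{(D+1)\,v(h/D)}\le2+\frac\kappa{D+1}.$$

Finally, take $f=(1-y)^D+\kappa^{-1/2}$, whose coefficients are nonnegative. Then $vf\le\kappa/\gamma_D+\sqrt\kappa+1$. Considering $y\le\kappa^{-1/2}$ and $y\ge\kappa^{-1/2}$ separately gives $vf\ge1-D\kappa^{-1/2}$. Hence $R\sim\kappa/\gamma_D$ as $\kappa\to\infty$. □

## 4 Lower bound 1: Arbitrary rater sets

We now show that neither constant in Theorem 1 can be reduced until $N$ has order $K^{D+1}$. Section 4.1 builds the instances and Sect. 4.2 collects three estimates. Sections 4.3 and 4.4 treat fixed and data-dependent profiles, respectively.

### 4.1 Setup

Fix an integer $s>D$, a rational $p\in(0,1)$, and a rational-valued function $g:\{0,1\}^s\to(0,1]$ with minimum $g_0$. Let $t=\lfloor K/s\rfloor$. The instance is as follows.

1. The topics in use are the pairs in $[s]\times[t]$.
2. There is one item for each $S\in[t]^s$, so there are $m=t^s$ items. Item $S$ belongs equally to the topics $(1,S_1),\dots,(s,S_s)$.
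3. A uniformly random user has a vector $x\in\{0,1\}^{[s]\times[t]}$ whose entries are independent and equal $1$ with probability $p$. Write $x_S\in\{0,1\}^s$ for its restriction to the topics of $S$.
4. Given $x$, this user rates item $S$ with probability $g(x_S)$, independently over $S$. Let $I_S$ be the indicator of that event.

All probabilities are rational, so a finite population of $n\ge2^{st}$ users realizes this distribution exactly.

For $z\in\{0,1\}^s$ with $|z|$ ones, write $v(z)$ for $v(|z|/s)$. Expectations and norms $\|\cdot\|_k$ refer to the product distributions of $x$ and $z$, and to an independent uniform $S$. Every item has the same optimal variance

$$V=\frac1{nZ},\qquad Z=\mathbb E\,[g(z)/v(z)].$$

Let $\mathcal J$ be the space of sums of functions on $\{0,1\}^s$ that each depend on at most $D$ coordinates. Let $\mathcal J^+$ be the cone of sums of nonnegative such functions. Both are finitely generated cones, and hence closed. Define

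$$\eta_*=\frac1Z\max_{f\in\mathcal J}\mathbb E\,[g(2f-vf^2)]
=1-\frac1Z\min_{f\in\mathcal J}\mathbb E\Big[\frac gv(1-vf)^2\Big],\tag{3}$$

and define $\eta_*^+$ in the same way with $\mathcal J^+$. Below, $o(1)$ refers to $t\to\infty$ and is uniform over weightings.

### 4.2 Observations

For $T\subseteq[s]$, let $\chi_T(z)=\prod_{l\in T}\frac{z_l-p}{\sqrt{p(1-p)}}$. These functions form an orthonormal basis, and we write $\psi=\sum_T\hat\psi(T)\chi_T$.

**Lemma 1** *Suppose that $\mathbb E[\psi f]=0$ for all $f\in\mathcal J$. There is a constant $C$, independent of $t$, such that all real functions $c,a$ satisfy*

$$|\mathbb E[\psi(x_S)c(x)a(S)]|\le Ct^{-(D+1)/2}\|c\|_2\|a\|_2.$$

*Proof* The hypothesis gives $\hat\psi(T)=0$ for $|T|\le D$. For fixed $T$, the functions $x\mapsto\chi_T(x_S)$ belonging to different values of $S_T$ are orthonormal. By Cauchy–Schwarz,

$$\big\|\mathbb E_S[a(S)\chi_T(x_S)]\big\|_2^2=\sum_{\sigma\in[t]^T}\big(\mathbb E[a(S)\mathbf 1_{S_T=\sigma}]\big)^2\le t^{-|T|}\|a\|_2^2.\tag{4}$$

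Apply Cauchy–Schwarz in $x$ and take $C=\sum_T|\hat\psi(T)|$. □

The nonnegative counterpart is proved in the Appendix.

**Lemma 2** *Suppose that $\mathbb E[\psi f]\ge0$ for all $f\in\mathcal J^+$. For every $\delta>0$ there is a constant $C$, independent of $t$, such that all nonnegative functions $c,a$ satisfy*

$$\mathbb E[\psi(x_S)c(x)a(S)]\ge-\delta\,\mathbb Ec\;\mathbb Ea-Ct^{-(D+1)/2}\|c\|_2\|a\|_2.$$

Consider $w(x,S)=\sum_{l=1}^Nc_l(x)a_l(S)$. If all factors are nonnegative, then $\sum_l\|c_l\|_2^2\|a_l\|_2^2\le\|w\|_2^2$. For signed factors, the singular value decomposition supplies a representation with equality. Summing the appropriate lemma over $l$ and using Cauchy–Schwarz gives, in either case,

$$\mathbb E[\psi(x_S)w]\ge-\delta\|w\|_1-C\sqrt{N/t^{D+1}}\;\|w\|_2.\tag{5}$$

The norms in Eq. 5 include unrated pairs, which efficiency does not control. Moreover, a user's profile may depend on which items that user rated. The next lemma removes both difficulties.

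**Lemma 3** *Suppose that $g\equiv1$ or $N=o(\sqrt m)$. Let an $N$-weighting have mean efficiency $\bar\eta$ over the items. Then some $w(x,S)=\sum_{l=1}^Nc_l(x)a_l(S)$ satisfies*

$$\mathbb E\big[g(x_S)\big(2w-v(x_S)w^2\big)\big]\ge\max\{0,\;Z\bar\eta-o(1)\}.$$

*If the weighting is nonnegative, the factors can be taken nonnegative.*

*Proof* Multiply each item profile by its optimal $\alpha$ from Eq. 2. For user $i$, with vector $x$, put

$$F_i=\frac1m\sum_SI_{iS}(2w_{iS}-v_{iS}w_{iS}^2),\qquad G_i=\frac1m\sum_Sg(x_S)(2w_{iS}-v_{iS}w_{iS}^2).$$

The mean of $F_i$ is $Z\bar\eta$. Also, $F_i\le1$ for any weights.

It suffices to modify the item profiles so that the mean of $\max\{G_i,0\}$ is at least $Z\bar\eta-o(1)$. We then let $c(x)$ be the profile of the user with vector $x$ who has the largest $G_i$, or zero if that value is negative. If $g\equiv1$, then $F_i=G_i$ and no modification is needed.

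Otherwise we use the following result [15]. For every $m\times N$ matrix and $\tau>0$, one can multiply at most $N/\tau$ rows by numbers in $[0,1]$ so that all leverage scores are at most $\tau$. The leverage scores are the squared row lengths of a matrix whose columns form an orthonormal basis of the column space.

Apply this to the matrix of item profiles, with $\tau=m^{-1/2}$. Multiplying an optimally scaled profile by $\omega\in[0,1]$ multiplies its contribution to the mean of $F_i$ by $2\omega-\omega^2\ge0$. Each contribution was between $0$ and $1/m$. The mean therefore falls by at most $N/\sqrt m=o(1)$. From now on, use the modified profiles.

Let $u_S$ be the rows of the orthonormal basis matrix, and let $|\cdot|$ denote Euclidean length. Then

$$\sum_Su_Su_S^{\top}=\mathrm{Id},\qquad\sum_S|u_S|^2\le N,\qquad|u_S|^2\le m^{-1/2}.$$

Each user has $w_{iS}=\langle h_i,u_S\rangle$ for some vector $h_i$. Define

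$$\phi_i=\sum_S(I_{iS}-g(x_S))u_S,\qquad \Delta_i=\sum_S(I_{iS}-g(x_S))v_{iS}u_Su_S^{\top}.$$

By conditional independence of the $I_S$, the mean of $|\phi_i|^2$ is at most $N$. Likewise, the mean squared Frobenius norm of $\Delta_i$ is at most $\kappa^2N/\sqrt m$. Fix $0<\delta\le g_0/2$. By Markov's inequality, all but an $o(1)$ fraction of users satisfy $|\phi_i|\le\delta\sqrt m$ and $\|\Delta_i\|_{\rm op}\le\delta$.

For such a user with $F_i>0$,

$$\frac{g_0}2|h_i|^2\le\sum_SI_{iS}v_{iS}w_{iS}^2\le2\sum_SI_{iS}w_{iS}\le2\sqrt m\,|h_i|.$$

Thus $|h_i|\le4\sqrt m/g_0$, and

$$F_i-G_i=\frac{2\langle\phi_i,h_i\rangle-h_i^{\top}\Delta_ih_i}{m}\le\frac{24\delta}{g_0^2}.$$

Hence $F_i\le\max\{G_i,0\}+24\delta/g_0^2$ for all but an $o(1)$ fraction of users. The remaining users have $F_i\le1$. Since $\delta$ is arbitrary, the claim follows. □

### 4.3 Results for fixed profiles

**Lemma 4** *Suppose that $N=o(t^{D+1})$, and that $g\equiv1$ or $s\ge2D+2$. Every $N$-weighting has mean efficiency at most $\eta_*+o(1)$. Every nonnegative one has mean efficiency at most $\eta_*^++o(1)$.*

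*Proof* Take $w$ from Lemma 3. Then $g_0\|w\|_2^2\le\mathbb E[gvw^2]\le2\mathbb E[gw]\le2\|w\|_2$, so $\|w\|_2\le2/g_0$.

Let $f_*$ attain the maximum in Eq. 3 over the relevant cone, and put $\psi=g\,(vf_*-1)$. First-order optimality gives $\mathbb E[\psi f_*]=0$, and $\mathbb E[\psi f]\ge0$ for every $f$ in the cone. For the space $\mathcal J$, the latter is an equality. So Eq. 5 applies and gives $\mathbb E[\psi(x_S)w]\ge-o(1)$.

By concavity, at every $(x,S)$,

$$g(2w-vw^2)\le g(2f_*-vf_*^2)-2\psi\,(w-f_*),$$

where $g,v,f_*,\psi$ are evaluated at $x_S$. Take expectations and use Lemma 3. □

**Theorem 3** *Fix a noise law and $D\ge0$. If $N=o(K^{D+1})$ as $K\to\infty$, then*

$$\liminf\rho(K,N)\ge\rho_D,\qquad\liminf\rho^+(K,N)\ge\rho_D^+.$$

*If also $N\ge\binom{K+D-1}{D}$, then $\rho(K,N)\to\rho_D$ and $\rho^+(K,N)\to\rho_D^+$.*

*Proof* We write the proof for $\mathcal J$ and note the change for $\mathcal J^+$. Let

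$$e_s=\min_{f\in\mathcal J}\max_z|1-v(z)f(z)|\le1.$$

We first show that $\liminf_se_s\ge\varepsilon_D$, using the symmetrization of Minsky and Papert [17].

Every $f\in\mathcal J$ is a linear combination of indicators that $D$ given coordinates take given values. For $f\in\mathcal J^+$, the coefficients can be taken nonnegative. Average such an indicator, with $h$ prescribed ones, over all permutations of the coordinates. With $y=|z|/s$, the result is

$$Q_{h,s}(y)=\frac{\prod_{l=0}^{h-1}(sy-l)\prod_{l=0}^{D-h-1}(s-sy-l)}{\prod_{l=0}^{D-1}(s-l)}.$$

Averaging does not increase the maximum error, so $e_s$ is attained by some $f_s=\sum_h\beta_{h,s}Q_{h,s}$.

We have $|f_s|\le2$ on the grid $\{0,1/s,\dots,1\}$. Interpolation at $D+1$ well-separated grid points bounds the coefficients of $f_s$ independently of $s$. The polynomials $Q_{h,s}$ converge to the basis $y^h(1-y)^{D-h}$, so the $\beta_{h,s}$ are bounded too.

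Pass to a subsequence on which the $\beta_{h,s}$ converge and $e_s$ tends to its lower limit. By continuity of $v$, the limiting polynomial has error at most $\liminf e_s$ on $[0,1]$. In the case of $\mathcal J^+$, its coefficients $\beta_h$ are nonnegative. This proves the claim, and its analogue for $\varepsilon_D^+$.

Given $\delta\in(0,1)$, fix $s\ge2D+2$ with $e_s^2\ge\varepsilon_D^2-\delta$. The expression $\sum_z\mu(z)(1-v(z)f(z))^2$ is convex in $f$ and linear in $\mu$, which ranges over the compact set of distributions on $\{0,1\}^s$. By the minimax theorem [18], some $\mu$ makes it at least $e_s^2$ for every $f$ in the cone.

Take $p=1/2$. Choose a positive rational $g\le1$ such that the distribution proportional to $g/v$ is at least $(1-\delta)\mu$ at every point. Then Eq. 3 gives

$$1-\eta_*\ge(1-\delta)(\varepsilon_D^2-\delta).$$

All items have the same $V$, so the inflation of a normalized weighting is the mean of $1/\eta_S$. This is at least $1/\bar\eta$ by Jensen's inequality. Apply Lemma 4 and let $\delta\to0$. The last statement follows from Theorem 1. □

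### 4.4 Results for profiles computed from the ratings

The algorithms of [1] use reputations that depend on the noise, and their weights are not normalized. Neither freedom helps.

Take an instance from Sect. 4.1 and give all items the same true score $q\ne0$. Replace each item by $L$ copies with the same topics and raters, and with independent, identically distributed noise across copies.

**Theorem 4** *Suppose that every $N$-weighting of the original instance has mean efficiency at most $\eta$, and let $\delta\in(0,1)$. With probability tending to $1$ as $L\to\infty$, all $N$-weightings that give copies of an item the same profile simultaneously satisfy*

$$\frac1{mL}\sum_j(r_j-q)^2\ge\frac{(1-\delta)\,V}{\eta+V/q^2}.$$

*The same holds with nonnegative weightings in both hypothesis and conclusion.*

*Proof* Fix $S$. The vector $(q,(\xi_{iS})_{i\in M_S})$ has the positive definite second-moment matrix $\operatorname{diag}(q^2,(v_{iS})_i)$. By the law of large numbers, its empirical second-moment matrix over the copies is at least $1-\delta$ times this matrix, in the semidefinite order, with probability tending to $1$. There are finitely many $S$, so we may assume that this holds for all of them.

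Let $\sigma=\sum_{i\in M_S}w_{iS}$. The error on a copy of $S$ is $(\sigma-1)q+\sum_iw_{iS}\xi_{iS}$. Its mean square over the copies is therefore at least $1-\delta$ times

$$(1-\sigma)^2q^2+\sum_{i\in M_S}w_{iS}^2v_{iS}\ \ge\ \frac1{q^{-2}+\eta_S/V}.$$

If $\eta_S>0$, the sum equals $\sigma^2V/\eta_S$ and the inequality is Cauchy–Schwarz. If $\eta_S=0$, then $\sigma=0$ and the inequality is immediate. Jensen's inequality over $S$ completes the proof. □

Since $V\le2^{-st}/Z$, the term $V/q^2$ vanishes as $K\to\infty$. Equation 1 uses $a_j=b_j/|M_j|$, which is the same for all copies. Hence the bound $\rho_1$ applies to TBM with any divergence, damping factor and number of iterations. It also applies after normalization.

## 5 Lower bound 2: Complete rating matrices

The instances behind Theorem 3 let expertise influence who rates an item. This section shows what remains true when everyone rates everything, as in the user study of [1].

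### 5.1 Setup

We use the instances of Sect. 4.1 with $g\equiv1$.

In the simulations of [1], a user gives the top rating to any item that touches one of that user's biased topics. Only single-topic items are tested there. To apply the same rule to items with $s$ topics, read $x$ as the indicator of the biased topics, and call a rating of $S$ *biased* if $x_S\ne0$.

For a normalized nonnegative weighting, let $\beta$ be the total weight of an item's biased ratings, averaged over items. Let $H$ be the average over items of $n\sum_iw_{iS}^2$. This measures concentration: $H=1$ for plain averaging, and $H=n$ if every score relies on one rater.

### 5.2 Results

**Theorem 5** *Fix $s>D\ge0$ and a rational $p\in(0,1)$. Normalized nonnegative $N$-weightings with $NH=o(K^{D+1})$ have*

$$\beta\ge1-(1-p)^{s-D}-o(1).$$

*The value $1-(1-p)^{s-D}$ is attained with $N\le K^D$ and $H=(1-p)^{-D}$.*

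*Proof* Let $\psi(z)=(1-p)^{s-D}-\mathbf 1_{z=0}$. Its conditional expectation given any $D$ coordinates is nonnegative, so Lemma 2 applies.

Let $c(x)$ be the average of $nc_i$ over the users with vector $x$, and let $w(x,S)=\langle c(x),a_S\rangle$. Then $\|w\|_1=1$, and $\|w\|_2^2\le H$ by Jensen's inequality. Equation 5 gives, for every $\delta>0$,

$$(1-p)^{s-D}-(1-\beta)=\mathbb E[\psi(x_S)w]\ge-\delta-C\sqrt{NH/t^{D+1}}.$$

For the converse, let each item average the ratings of the users who are unbiased on its first $D$ topics. This needs one profile coordinate for each of the $t^D$ choices of those topics, and it has the stated $\beta$ and $H$. □

For example, let $p=1/2$, the largest proportion simulated in [1]. With single-topic items, $K$ reputations can exclude every biased rating. With three topics per item, plain averaging has $\beta=7/8$. Any normalized nonnegative weighting with $o(K^2)$ reputations and bounded $H$ still has $\beta\ge3/4-o(1)$.

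We now return to the unbiased noise of Sect. 3.1.

**Theorem 6** *Assume the linear law, fix $\kappa$ and $D$, and let $N=o(K^{D+1})$.*

1. *There are complete instances, with $D+1$ topics per item, on which every normalized $N$-weighting has inflation at least $\kappa/2^{D+4}-o(1)$. For $D=0,1$, the inflation is at least $\rho_D-o(1)$.*
2. *There are complete instances on which, for all large $K$, every normalized nonnegative $N$-weighting has inflation at least $\kappa/(40(D+1))$.*

*Proof* For the first part, take $s=D+1$ and $p=1/2$. Then $\mathcal J$ is the orthogonal complement of the parity function $\chi(z)=(-1)^{|z|}$. Substituting $u=1/v-f$ and using Cauchy–Schwarz,

$$\min_{f\in\mathcal J}\mathbb E\frac{(1-vf)^2}v=\min_{u:\ \mathbb E[\chi u]=\mathbb E[\chi/v]}\mathbb E[vu^2]=\frac{(\mathbb E[\chi/v])^2}{\mathbb E[1/v]}.$$

Let $A$ and $B$ be the sums of $\binom sh/v(h/s)$ over even and odd $h$, respectively. Equation 3 gives $1/\eta_*=(A+B)^2/(4AB)$. By Lemma 4 and Jensen's inequality, the inflation is at least this value minus $o(1)$.

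For $D=0$ we have $A/B=\kappa$, and for $D=1$ we have $A/B=\rho_0$. By Theorem 2, these give $\rho_0$ and $\rho_1$. In general $A\ge1$, while $v(h/s)\ge\kappa h/s$ gives

$$B\le\frac s\kappa\sum_{h\text{ odd}}\frac2{h+1}\binom sh=\frac{2s}{\kappa(s+1)}\sum_{h\text{ odd}}\binom{s+1}{h+1}\le\frac{2^{s+1}}\kappa.$$

Thus $1/\eta_*\ge A/(4B)\ge\kappa/2^{D+4}$.

For the second part, take $s=2D+2$ and $p=1/s$. Then $Z\ge(1-p)^s\ge1/4$. The inflation is $Z$ times the average over items of $n\sum_iw_{iS}^2v_{iS}$. We may assume that it is at most $\kappa$, so $H\le4\kappa$. Theorem 5 concerns only the weights, and it gives $\beta\ge1-e^{-1/2}-o(1)$.

Each item has at most $3n/4$ raters with $x_S\ne0$, and each of them has variance at least $\kappa/s$. By Cauchy–Schwarz, the inflation is at least

$$\frac14\cdot\frac\kappa s\cdot\frac43\,\beta^2=\frac{\kappa\beta^2}{6(D+1)}.$$

Since $(1-e^{-1/2})^2/6>1/40$, the result follows. □

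### 5.3 Discussion

#### 5.3.1 Choice of model

Under the linear law, Theorems 1, 2 and 6 show that normalized TBM, given suitable reputations, is asymptotically optimal in the worst case among all weightings with $o(K^2)$ reputations. To bring the worst-case inflation down to $2$, the exponent of $K$ must have order $\sqrt\kappa$ for signed profiles, and order $\kappa$ for nonnegative ones.

This cost comes from the inner-product form of the weights. A system that stores the $K$ numbers $x_i$ and uses the weight $1/v(\langle x_i,b_j\rangle)$ has inflation $1$. One nonlinear function, applied after the topics are mixed, removes the entire loss.

#### 5.3.2 Parameter setting

Let $\theta_{ik}=1+(\kappa-1)x_{ik}$ be the variance of user $i$ on topic $k$. The optimal reputations for $D=1$ are proportional to

$$c_{ik}=1-\frac{\theta_{ik}}{\kappa+1}.$$

This has the shape of the TB-Square-AVG rule of [1], with the true topic variance in place of the measured divergence. It corresponds to setting $\lambda/2$ to the reciprocal of the sum of the smallest and largest possible variances. We do not claim that the iteration of [1] converges with this setting.

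## 6 Conclusion

For a fixed noise law and many topics, we have determined the best worst-case accuracy of inner-product reputations on every range $\binom{K+D-1}{D}\le N=o(K^{D+1})$. It is given by the best relative approximation of $1/v$ by a polynomial of degree $D$, with a sign constraint when profiles are nonnegative. Under the linear law, TBM sits on the second step of a staircase whose first step is the Kantorovich inequality.

The lower bounds are asymptotic, and we have not tried to make their instances small. The upper bounds ignore the cost of learning expertise. For signed profiles on complete matrices with $D\ge2$, our bounds leave a gap between orders $\kappa/2^D$ and $1+\kappa/D^2$, which remains open.

## 7 Appendix

### 7.1 Proof of Lemma 2

We use the following form of hypercontractivity [19, Chap. 10]. If $P$ is a polynomial of degree at most $s$ in independent bits of mean $p$, and $k\ge2$, then

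$$\|P\|_k\le\Lambda\|P\|_2,\qquad\Lambda=\big(k/\min\{p,1-p\}\big)^{s/2}.$$

*Proof* By homogeneity, assume that $\mathbb Ec=\mathbb Ea=1$. Put $d=D+1$, $k=4d$ and $\Gamma=\|c\|_2\ge1$. Let $A=\sum_T|\hat\psi(T)|$ and $B=\max|\psi|$. Choose first $\tau\in(0,1)$ and then $\zeta\in(0,\tau)$ so small that

$$\tau B+A\Lambda(\zeta/\tau)^{1/(2d)}\le\delta.$$

The expectation in the lemma is always at least $-B$. If $\Gamma\|a\|_2\ge\zeta t^{d/2}$, the claim therefore holds with $C=B/\zeta$.

Assume the opposite, and regard $\pi(S)=a(S)/m$ as a distribution on items. By Cauchy–Schwarz, any set of items that agree on $d$ given coordinates has mass at most

$$\|a\|_2\,t^{-d/2}<\zeta/\Gamma.\tag{6}$$

Let $r=(\zeta/(\tau\Gamma))^{1/d}$. Call a set $Q$ of positive mass *spread* if its items agree on a set $F$ of at most $D$ coordinates, and

$$\pi(S_l=u\mid Q)\le r\qquad\text{for all }l\notin F,\ u\in[t].$$

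Every set of mass at least $\tau$ contains a spread set. To find one, start with $F=\emptyset$. While some pair $(l,u)$ violates the condition, restrict to $S_l=u$ and add $l$ to $F$. After $d$ such steps the mass would exceed $\tau r^d=\zeta/\Gamma$, contrary to Eq. 6. So the process stops with $|F|\le D$.

Removing spread sets repeatedly partitions the items into spread sets and a remainder of mass less than $\tau$. The remainder contributes at least $-\tau B$ to the expectation.

Now draw $S$ from $\pi$ conditioned on a spread set $Q$, and expand $\psi$ in the basis $\chi_T$. The terms with $T\subseteq F$ sum to $\mathbb E[\psi\mid z_F]$. This function is nonnegative by the hypothesis on $\psi$, so these terms together contribute a nonnegative amount.

For $T\not\subseteq F$, let $P_T(x)=\mathbb E_{S\sim\pi(\cdot\mid Q)}\chi_T(x_S)$. As in Eq. 4,

$$\|P_T\|_2^2=\sum_\sigma\pi(S_T=\sigma\mid Q)^2\le r.$$

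Interpolation between the $1$-norm and the $2$-norm gives $\|c\|_{k/(k-1)}\le\Gamma^{2/k}=\Gamma^{1/(2d)}$. By Hölder's inequality and hypercontractivity,

$$|\mathbb E[cP_T]|\le\Gamma^{1/(2d)}\Lambda\sqrt r=\Lambda(\zeta/\tau)^{1/(2d)}.$$

Summing over $T$ and averaging over the spread sets, we obtain

$$\mathbb E[\psi(x_S)c(x)a(S)]\ge-\tau B-A\Lambda(\zeta/\tau)^{1/(2d)}\ge-\delta.\qquad\square$$
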